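# Difficulty Squares the Contrast: How Much Earlier DUAL Identifies Hard Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

The DUAL score for dataset pruning multiplies prediction uncertainty by example difficulty. Cho et al. (2025) proved that it prefers the hard example strictly earlier than uncertainty alone (Dyn-Unc), for a linear classifier on two points in a restricted position. We extend this result and measure the gain. Under a non-degeneracy condition, once Dyn-Unc permanently separates hard examples from easy ones by a factor $\lambda$, DUAL already separates them by $\lambda^2$. This holds for any number of examples and classes, for smooth nonlinear models over a finite run, and for linear classifiers over an infinite run. The exponent 2 is optimal. On two points with different norms and a nonnegative inner product, DUAL is more than twice as fast, and the constant 2 is optimal. For well-separated norms we determine the speed-up up to absolute constants. We also prove a polynomial speed-up for the time-averaged scores that the pruning algorithm uses.

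## 1 Introduction

Large training sets are expensive to store and to train on, and dataset pruning replaces them with informative subsets. Scores based on training dynamics need a preliminary run on the full dataset. Their cost is set by how long that run must last before the ranking becomes useful.

Cho et al. (2025) shorten the run by weighting the Dyn-Unc score of He et al. (2024) with example difficulty. Their Theorem 3.1 concerns gradient descent from zero on the exponential loss. The data are two non-parallel, positively labeled points with

$$\|x_2\|>1,\qquad 4\|x_1\|^2<2\langle x_1,x_2\rangle<\|x_2\|^2. \tag{1}$$

Let $T_v$ and $T_{vm}$ be the first windows in which Dyn-Unc and DUAL, respectively, rank $x_1$ above $x_2$. The theorem states that $T_{vm}<T_v$ for small learning rates.

However, this guarantees a saving of only one step. It does not cover a third example, a nonlinear model, or scores averaged over windows. We address each of these limitations.

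- **General data and models.** DUAL attains the square of the contrast of Dyn-Unc, and attains it earlier (Theorem 3.1).
- **Size of the gain.** On a class of two-point tasks larger than (1), $T_v>2T_{vm}$, and the ratio grows polynomially with $\|x_2\|/\|x_1\|$ (Theorem 3.2).
- **Averaged scores.** Under (1) with learning rate $\eta$, averaged Dyn-Unc needs $\eta^{-2+o(1)}$ steps and averaged DUAL needs $\eta^{-3/2+o(1)}$ (Theorem 3.3).

## 2 Related Works

**Score-based.** Forgetting (Toneva et al., 2019) and EL2N (Paul et al., 2021) measure example difficulty. Data maps (Swayamdipta et al., 2020) and Dyn-Unc (He et al., 2024) measure the variability of predictions. DUAL combines the two kinds of information, and Cho et al. (2026) apply it to pseudo-labeled data. The closest result to ours is the two-point theorem of Cho et al. (2025), of which we know no later strengthening. We take from its proof the idea of following the uncertainty ratio and the difficulty ratio separately, and of showing that both increase on two points.

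**Margin-based.** Sorscher et al. (2022) study which margins a pruned dataset should contain. Our question is when a score detects those margins. Soudry et al. (2018) show that gradient descent on separable data grows like $\hat w\log t$, where $\hat w$ is the maximum-margin vector. Ji and Telgarsky (2021) show that the normalized gradient decreases in norm and converges to the dual optimum. Our Lemma A.5 adapts their argument to give the uniformity in the learning rate that we need.

## 3 Main Results

### 3.1 Preliminaries

Let $p_k(w)\in(0,1)$ be the probability that the model assigns to the label of example $k\in\{1,\dots,N\}$, and let $q_k=1-p_k$. Training is gradient descent, $w_{t+1}=w_t-\eta\nabla L(w_t)$.

Fix a window length $J\ge2$. Let $\bar q_k(t)$ and $S_k(t)$ be the mean and the sample standard deviation of $q_k(w_t),\dots,q_k(w_{t+J-1})$. The Dyn-Unc score of the window is $S_k(t)$, and its DUAL score is $D_k(t)=\bar q_k(t)S_k(t)$.

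Fix disjoint nonempty sets $\mathcal K$ (to keep) and $\mathcal P$ (to prune). Below, $i$ ranges over $\mathcal K$ and $j$ over $\mathcal P$. The *contrasts* of the two scores are

$$V_t=\frac{\min_iS_i(t)}{\max_jS_j(t)},\qquad W_t=\frac{\min_iD_i(t)}{\max_jD_j(t)},$$

with $0/0=0$ and $x/0=\infty$ for $x>0$. We use two notions of time.

- The *first times* $T_v$ and $T_{vm}$ are the least $t$ with $V_t>1$ and with $W_t>1$.
- The *settling time* $T_v^*(\lambda)$ is the least integer $T\ge0$ with $V_t>\lambda$ for all $t\ge T$. For a run of length $H$, the time $T_v^*(\lambda;H)$ requires this only for $T\le t\le H/\eta$. The times $T^*_{vm}$ are defined from $W_t$ in the same way.

**Linear classifiers.** In binary classification let $z_k=y_kx_k$ and $Z_k=\{z_k\}$. In softmax classification let $Z_k=\{(e_{y_k}-e_y)\otimes x_k:y\ne y_k\}$. In both cases

$$p_k=\frac1{1+E_k},\qquad E_k(w)=\sum_{z\in Z_k}e^{-\langle w,z\rangle}.$$

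The loss is either exponential, $L=\sum_kE_k$, or cross-entropy, $L=\sum_k\log(1+E_k)$. The data are *separable* if some $w$ has $\langle w,z\rangle\ge1$ for all $z\in\bigcup_kZ_k$. The shortest such vector is $\hat w$. The *margin* of example $k$ is $\theta_k=\min_{z\in Z_k}\langle\hat w,z\rangle$, and support vectors have $\theta_k=1$.

### 3.2 Difficulty Squares the Contrast

For a small learning rate, uncertainty is proportional to the speed of a prediction. If the model eventually fits the example, difficulty is the distance that the prediction has left to travel. A prediction that is $\lambda$ times faster than another at all later times must have at least $\lambda$ times as far to go. The product of speed and distance is then at least $\lambda^2$ times larger.

**Theorem 3.1 (Informal).** *Suppose that the prediction on a kept example is never stationary at the same moment as those on all pruned examples. Let $\eta$ be small.*

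1. *Take any smooth model that fits these examples and on which Dyn-Unc eventually has contrast above $\lambda\ge1$. For each sufficiently large $H$, there is $\epsilon>0$ independent of $\eta$ with*
$$T^*_{vm}(\lambda^2;H)\le\big(T_v^*(\lambda;H)-\epsilon/\eta\big)_+ .$$
2. *Take a linear classifier on any separable dataset with $\Delta=\min_j\theta_j-\max_i\theta_i>0$. There is $\epsilon>0$ independent of $\eta$ with*
$$T^*_{vm}(\lambda^2)\le(1-\epsilon)\,T_v^*(\lambda)<\infty\qquad\text{for all }\lambda\ge1 .$$
*As $\lambda\to\infty$, we have $\eta T_v^*(\lambda)=\lambda^{1/\Delta+o(1)}$ and $\eta T^*_{vm}(\lambda)=\lambda^{1/(2\Delta)+o(1)}$.*

The formal statements are Theorems A.2 and A.4. For binary linear classifiers, the condition on stationary predictions holds whenever the pruned examples span the data. If no two examples are parallel, it also holds for almost every initialization (Proposition A.6).

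**Remark.** First times behave differently from settling times once there are three examples. For a pair $(i,j)$ with equal initial predictions, Theorem A.2(ii) shows that the order of $T_{vm}$ and $T_v$ is decided by the direction in which $p_j$ initially moves.

For instance, take the exponential loss, $w_0=0$, and
$$z_1=(1,0),\qquad z_2=(2,-1),\qquad z_3=(2,17),$$
with $\mathcal K=\{1\}$ and $\mathcal P=\{2\}$. Then $\theta_1=1$ and $\theta_2=2$, and the initial velocities of $p_1,p_2$ are $5/4$ and $-6/4$. For small $\eta$ our results give $T_{vm}>T_v$, but $T^*_{vm}(1)<T^*_v(1)$.

### 3.3 Sharp Speed-up on the Two-Point Task

We write $A\asymp B$ if $A/B$ lies between two positive absolute constants.

**Theorem 3.2.** *Train a linear classifier from $w_0=0$ with the exponential loss on two positively labeled nonzero points. Let $\mathcal K=\{1\}$ and $\mathcal P=\{2\}$. Suppose that*
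$$R=\frac{\|x_2\|}{\|x_1\|}>1,\qquad \beta=\frac{\langle x_1,x_2\rangle}{\|x_1\|\|x_2\|}\ge0 .$$

*(i) For all sufficiently small $\eta$, we have $T_v>2T_{vm}$. No larger constant is valid for all such tasks.*

*(ii) There is an absolute constant $R_0$ such that, if $R\ge R_0$ and $\eta\le1/(J\|x_2\|^2)$, then*
$$T_v\asymp\frac1{\eta\|x_1\|\|x_2\|},\qquad \frac{T_v}{T_{vm}}\asymp R^{1/3}+\sqrt{\beta R}.$$

Condition (1) implies $R>2$ and $\beta>0$, so part (i) contains the theorem of Cho et al. (2025). For a fixed acute angle, fixed $J$, and $\eta=1/(J\|x_2\|^2)$, part (ii) says that Dyn-Unc needs order $R$ steps and DUAL needs order $\sqrt R$. The proof is in Appendix A.3.

### 3.4 Time-Averaged Scores

The pruning algorithm ranks examples by averages over windows. For a pair $(i,j)$, let $\bar T_v$ be the least $T_0$ such that
$$\sum_{t=1}^TS_i(t)>\sum_{t=1}^TS_j(t)\qquad\text{for all }T\ge T_0 .$$
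Define $\bar T_{vm}$ with $D$ in place of $S$.

**Theorem 3.3.** *Train a binary linear classifier from $w_0=0$, with either loss, on separable data with $\langle z_k,z_l\rangle\ge0$ for all $k,l$. Suppose that $\theta_i<\theta_j$ and $\langle z_i,\sum_kz_k\rangle<\langle z_j,\sum_kz_k\rangle$. Then, as $\eta\to0$,*
$$\eta\bar T_v=\eta^{-1/\theta_i+o(1)},\qquad \eta\bar T_{vm}=\eta^{-1/(2\theta_i)+o(1)} .$$

Under (1) we have $\hat w=x_1/\|x_1\|^2$, so the hypotheses hold with $\theta_1=1$. The proof is in Appendix A.4.

## 4 Conclusion

Weighting uncertainty by difficulty squares the contrast between hard and easy examples. On the two-point task it more than halves the time needed to find the hard example.

Our results concern full-batch gradient descent on smooth models. The learning-rate threshold is explicit only in Theorem 3.2(ii). We verify the non-degeneracy condition for binary linear classifiers, and it remains a hypothesis for other models. Stochastic training, where sampling noise also contributes to uncertainty, is left open.

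## A Theoretical Results

Throughout, $c_J=\sqrt{J(J+1)/12}$ is the sample standard deviation of $0,1,\dots,J-1$.

### A.1 Proof of Theorem 3.1 for Smooth Models

Let $L$ be $C^2$ and bounded below, and let each $p_k$ be $C^1$. The gradient flow $\dot w=-\nabla L(w)$ with $w(0)=w_0$ exists for all $s\ge0$, because $\|w(s)-w_0\|^2\le s(L(w_0)-\inf L)$. Write $p_k(s)=p_k(w(s))$ and $q_k(s)=1-p_k(s)$.

**Assumption A.1.** For every $s\ge0$ and $i\in\mathcal K$, the numbers $\dot p_i(s)$ and $\dot p_j(s)$, $j\in\mathcal P$, are not all zero.

Define
$$V(s)=\frac{\min_i|\dot p_i(s)|}{\max_j|\dot p_j(s)|},\qquad M(s)=\frac{\min_iq_i(s)}{\max_jq_j(s)},\qquad M_t=\frac{\min_i\bar q_i(t)}{\max_j\bar q_j(t)} .$$
Under the assumption, the numerator and denominator of $V$ never vanish together. Thus $V$ is continuous with values in $[0,\infty]$. Note that $W_t\ge V_tM_t$, with equality when $\mathcal K$ and $\mathcal P$ are singletons.

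**Theorem A.2.** *Let Assumption A.1 hold.*

*(i) Suppose that $\lambda\ge1$ and $H>0$ satisfy*
$$\dot p_i(H)>\lambda|\dot p_j(H)|\quad\text{and}\quad q_i(H)>\lambda q_j(H)\qquad\text{for all }i,j. \tag{2}$$
*Then there are $\epsilon,\eta_0>0$ and a neighborhood of $\lambda$ such that, for all $\eta\le\eta_0$ and all $\lambda'$ in that neighborhood,*
$$T^*_{vm}(\lambda'^2;H)\le\big(T^*_v(\lambda';H)-\epsilon/\eta\big)_+ .$$
*Condition (2) holds for all large $H$ if $p_k(s)\to1$ for $k\in\mathcal K\cup\mathcal P$ and $V(s)>\lambda$ for all large $s$.*

*(ii) Let $\mathcal K=\{i\}$ and $\mathcal P=\{j\}$, with $p_i(0)=p_j(0)$ and $V(0)<1<\sup_sV(s)$. There is $\epsilon>0$ such that, for all small $\eta$, the time $T_v$ is finite and*
$$T_{vm}\le T_v-\epsilon/\eta\ \text{ if }\dot p_j(0)>0,\qquad T_{vm}\ge T_v+\epsilon/\eta\ \text{ if }\dot p_j(0)<0 .$$

We first relate the windows to the flow.

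**Lemma A.3.** *Under Assumption A.1, if $\eta\to0$ and $\eta t\to s<\infty$, then $V_t\to V(s)$ and $M_t\to M(s)$.*

*Proof.* Euler's method converges uniformly on bounded time intervals, so $w_{t+l}\to w(s)$ for $0\le l<J$. The mean value theorem gives $p_k(w_{t+l})-p_k(w_t)=\eta l\dot p_k(s)+o(\eta)$. Hence $S_k(t)/\eta\to c_J|\dot p_k(s)|$ and $\bar q_k(t)\to q_k(s)$. The assumption excludes the limit $0/0$. ∎

By compactness, a strict inequality between $V$ or $VM$ and a constant on a compact interval passes to $V_t$ or $V_tM_t$, for small $\eta$ and $\eta t$ in that interval. It also survives a small change of the constant.

*Proof of Theorem A.2.* (i) Let $s_*$ be the least point of $[0,H]$ such that $V\ge\lambda$ on $[s_*,H]$. On this interval no $\dot p_i$ vanishes, so each is positive by (2). Therefore
$$\frac d{ds}(q_i-\lambda q_j)=-\dot p_i+\lambda\dot p_j\le0\qquad\text{on }[s_*,H].$$
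The function $q_i-\lambda q_j$ is positive at $H$, hence on all of $[s_*,H]$. So $M>\lambda$ and $VM>\lambda^2$ there. By continuity, $VM>\lambda^2$ on $[(s_*-3\epsilon)_+,H]$ for some $\epsilon>0$. For small $\eta$ and $\lambda'$ near $\lambda$, this gives
$$T^*_{vm}(\lambda'^2;H)\le\lceil(s_*-3\epsilon)_+/\eta\rceil .$$

If $s_*\le3\epsilon$, the right side is zero. Otherwise, minimality of $s_*$ gives a point of $(s_*-\epsilon,s_*)$ at which $V<\lambda$. Then $\eta T_v^*(\lambda';H)\ge s_*-\epsilon$ for small $\eta$ and $\lambda'$ near $\lambda$. The claim follows once $\eta\le\epsilon$.

For the last sentence of (i), note that $\dot p_i$ has constant sign for large $s$. The sign is positive because $p_i<1$ and $p_i\to1$. Thus $q_i-\lambda q_j$ eventually decreases strictly to zero, and so it is eventually positive.

(ii) Lemma A.3 and $\sup V>1$ show that $T_v$ is finite for small $\eta$.

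Suppose that $\dot p_j(0)>0$, and let $s_1$ be the first time at which $V=1$. On $[0,s_1)$ we have $|\dot p_j|>|\dot p_i|$, so $\dot p_j$ stays positive and $p_j-p_i$ increases strictly. Thus $V(s_1)M(s_1)>1$, and $VM>1$ at some time $s_1-3\epsilon>0$. Since $V<1$ on $[0,s_1-\epsilon]$, we get $\eta T_{vm}\le s_1-2\epsilon$ and $\eta T_v\ge s_1-\epsilon$ for small $\eta$.

Suppose that $\dot p_j(0)<0$, and let $s_2=\inf\{s:V(s)>1\}$. On $[0,s_2]$ we have $V\le1$, so $\dot p_j$ does not vanish and stays negative. The derivative of $q_j-q_i$ is then $|\dot p_j|+\dot p_i\ge0$, and it is positive at $0$. Hence $M<1$ on $(0,s_2]$, and $VM<1$ on $[0,s_2+2\epsilon]$ for some $\epsilon>0$. For small $\eta$ we get $\eta T_{vm}\ge s_2+2\epsilon$ and $\eta T_v\le s_2+\epsilon$. ∎

### A.2 Proof of Theorem 3.1 for Linear Classifiers

**Theorem A.4.** *Consider a binary or softmax linear classifier on separable data, with either loss and any $w_0$. Let $\Delta=\min_j\theta_j-\max_i\theta_i>0$.*

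*(i) There is $\eta_1>0$ such that all settling times are finite for $\eta\le\eta_1$. As $\lambda\to\infty$, uniformly in $\eta\le\eta_1$,*
$$\eta T^*_v(\lambda)=\lambda^{1/\Delta+o(1)},\qquad \eta T^*_{vm}(\lambda)=\lambda^{1/(2\Delta)+o(1)} .$$

*(ii) Under Assumption A.1, there are $\epsilon,\eta_0>0$ such that $T^*_{vm}(\lambda^2)\le(1-\epsilon)T^*_v(\lambda)$ for all $\eta\le\eta_0$ and all $\lambda\ge1$. This fails if $\lambda^2$ is replaced by any higher power of $\lambda$.*

We need control of late training that is uniform in $\eta$.

**Lemma A.5.** *There is $\eta_1\in(0,1]$ such that, as $\eta t\to\infty$ and uniformly in $\eta\le\eta_1$,*
$$q_k(w_t)=(\eta t)^{-\theta_k+o(1)},\qquad \log\frac{q_k(w_{t+1})}{q_k(w_t)}=-\frac{\theta_k+o(1)}t, \tag{3}$$
$$\bar q_k(t)=(1+o(1))\,q_k(w_t),\qquad S_k(t)=(c_J\theta_k+o(1))\,\frac{q_k(w_t)}t. \tag{4}$$

*Proof.* The constants $C$ depend only on the data and $w_0$. Let $Z=\bigcup_kZ_k$ and $B=\max_{z\in Z}\|z\|$. Let $\bar g$ be the shortest vector in $\operatorname{conv}Z$, and let $\gamma=\|\bar g\|>0$. Every $g\in\operatorname{conv}Z$ satisfies $\langle g,\bar g\rangle\ge\gamma^2$. Consequently $\hat w=\bar g/\gamma^2$ and
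$$\|g-\bar g\|^2\le\|g\|^2-\gamma^2 . \tag{5}$$

Put $E=\sum_kE_k$, $F=\log E$ and $g(w)=-\nabla F(w)\in\operatorname{conv}Z$. Then $0\preceq\nabla^2F\preceq B^2I$. For both losses,
$$L\le E\le e^L-1,\qquad \frac{\gamma E}{1+E}\le\|\nabla L\|\le BE,\qquad \nabla^2L\preceq B^2E\,I .$$
Moreover, $-\nabla L=E\,(g+\xi)$ with $\|\xi\|\le BE$.

**Step 1: decay of the loss.** On $\{L\le L(w_0)\}$ we have $E\le CL\le C$ and $\|\nabla L\|\ge L/C$. For small $\eta_1$, the value of $E$ at most doubles along a step that starts in this set. The descent lemma then gives, by induction,
$$L(w_{t+1})\le L(w_t)-\eta L(w_t)^2/C .$$
Hence $E(w_t)\le C/(1+\eta t)$. With $h_t=\eta E(w_t)$ and $g_t=g(w_t)$, the update reads
$$w_{t+1}=w_t+h_t(g_t+\xi_t),\qquad h_t\le\frac{C\eta}{1+\eta t},\qquad\|\xi_t\|\le\frac C{1+\eta t}.$$
Decrease $\eta_1$ so that $h_t\le B^{-2}$.

**Step 2: convergence of $g_t$.** We have $g(w_t+h_tg_t)=(I-h_tA)g_t$, where $A$ is an average of Hessians of $F$. This vector has norm at most $\|g_t\|$. Since $g$ is $B^2$-Lipschitz, $\|g_{t+1}\|\le\|g_t\|+C\eta(1+\eta t)^{-2}$. Summing gives
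$$\|g_t\|\le\|g_n\|+C/(1+\eta n)\qquad(n\le t). \tag{6}$$

The function $\Phi(w)=F(w)+\langle w,\bar g\rangle$ is nonnegative, because $\bar g\in\operatorname{conv}Z$. Smoothness and the bound $\langle g_t,g_t-\bar g\rangle\ge\gamma(\|g_t\|-\gamma)$ yield
$$\Phi(w_{t+1})-\Phi(w_t)\le-\gamma h_t(\|g_t\|-\gamma)+C\eta(1+\eta t)^{-2}.$$
Thus $\sum_nh_n(\|g_n\|-\gamma)\le C$. Together with (6), this gives $(\|g_t\|-\gamma)\sum_{n<t}h_n\le C$.

Since $F$ is $B$-Lipschitz, $\sum_{n<t}h_n\ge(F(w_0)-F(w_t))/C$, which tends to infinity uniformly by Step 1. By (5), $g_t=\bar g+o(1)$.

**Step 3: the increments.** We now have $F(w_{t+1})-F(w_t)=-h_t(\gamma^2+o(1))$, so
$$\frac1{E(w_{t+1})}-\frac1{E(w_t)}=\eta(\gamma^2+o(1)).$$
At all times the increments of $1/E(w_t)$ and of $w_t$ are $O(\eta)$. Summation therefore gives $1/E(w_t)=(\gamma^2+o(1))\eta t$, and then
$$w_{t+1}-w_t=\frac{\hat w+o(1)}t,\qquad w_t=(\hat w+o(1))\log(\eta t).$$
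The second formula proves the first part of (3).

Next, $\nabla\log q_k=-p_k\sum_{z\in Z_k}\pi_zz$, where $\pi_z=e^{-\langle w,z\rangle}/E_k$. On the segment $[w_t,w_{t+1}]$ we have $p_k=1-o(1)$, and $\pi_z=o(1)$ unless $\langle\hat w,z\rangle=\theta_k$. This proves the second part of (3).

Finally, $q_k(w_{t+l})=q_k(w_t)\big(1-l\theta_k/t+o(1/t)\big)$ for $0\le l<J$, which gives (4). ∎

*Proof of Theorem A.4.* By the lemma, $V_t=(\eta t)^{\Delta+o(1)}$ and $W_t=(\eta t)^{2\Delta+o(1)}$. This proves (i), and (i) implies the last sentence of (ii). We prove the inequality in (ii) separately for large and bounded $\lambda$.

**Large $\lambda$.** Let $T=T_v^*(\lambda)$. By (i), $\eta T\to\infty$ uniformly as $\lambda\to\infty$. Fix a pair $(i,j)$, and let $m_t=q_i(w_t)/q_j(w_t)$. By (4),
$$\frac{S_i(t)}{S_j(t)}=\Big(\frac{\theta_i}{\theta_j}+o(1)\Big)m_t,\qquad \frac{D_i(t)}{D_j(t)}=\Big(\frac{\theta_i}{\theta_j}+o(1)\Big)m_t^2 .$$
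Since $V_T>\lambda$, the first formula gives $m_T\ge(\theta_j/\theta_i-o(1))\lambda$.

By (3), $0\le\log(m_{t+1}/m_t)\le C/t$ once $\eta t$ is large. So for $\epsilon\le1/4$ and every $t\ge(1-2\epsilon)T$, we have $m_t\ge e^{-4C\epsilon}m_T$. It follows that
$$\frac{D_i(t)}{D_j(t)}\ge\Big(e^{-8C\epsilon}\,\frac{\theta_j}{\theta_i}-o(1)\Big)\lambda^2 .$$
Choose $\epsilon$ so that $e^{-8C\epsilon}\theta_j/\theta_i>1$ for all pairs. Then there is $\Lambda\ge1$ such that, for all $\lambda\ge\Lambda$ and $\eta\le\eta_1$,
$$T^*_{vm}(\lambda^2)\le\lceil(1-2\epsilon)T\rceil\le(1-\epsilon)T .$$

**Bounded $\lambda$.** By Lemma A.5, there is $H$ such that $\eta t\ge H$ implies $V_t,M_t\ge\Lambda+1$ and $p_i(w_{t+1})>p_i(w_t)$. For $\lambda\le\Lambda$, the two settling times therefore equal those for a run of length $H$.

Letting $\eta\to0$ gives $V(H),M(H)\ge\Lambda+1$ and $\dot p_i(H)\ge0$. So (2) holds for every $\lambda\in[1,\Lambda]$. Cover this interval by finitely many neighborhoods from Theorem A.2(i). We obtain one $\epsilon'>0$ such that, for all small $\eta$,
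$$T^*_{vm}(\lambda^2)\le\big(T_v^*(\lambda)-\epsilon'/\eta\big)_+\qquad(1\le\lambda\le\Lambda).$$
Since $\eta T_v^*(\lambda)\le H+1$, it suffices to take $\epsilon\le\epsilon'/(H+1)$. ∎

**Proposition A.6.** *For a binary linear classifier on separable data in $\mathbb R^d$, Assumption A.1 holds in each of these cases:*

*(a) for every $w_0$, if each $z_i$ together with $\{z_j\}_{j\in\mathcal P}$ spans all the data;*

*(b) for every $w_0$, if $\langle z_k,z_l\rangle\ge0$ for all $k,l$;*

*(c) for almost every $w_0$, if no two examples are parallel.*

*Proof.* We have $\dot p_k=p_kq_k\langle z_k,\dot w\rangle$, and $\dot w$ is a combination of all the $z_k$ with positive coefficients. It is nonzero by separability. This proves (a) and (b).

For (c), fix $i$ and $j$. The Hessian of $L$ is positive definite on the span of the data, so $\nabla^2L\,z_i$ and $\nabla^2L\,z_j$ are linearly independent. Hence
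$$\mathcal Z=\{w:\langle z_i,\nabla L(w)\rangle=\langle z_j,\nabla L(w)\rangle=0\}$$
is empty or a smooth manifold of dimension $d-2$. The initial points whose trajectories meet $\mathcal Z$ lie in the image of an open subset of $\mathcal Z\times\mathbb R$ under the backward flow. A smooth image of a $(d-1)$-dimensional manifold has measure zero. ∎

### A.3 Proof of Theorem 3.2

Put $a=\|x_1\|^2$, $b=\langle x_1,x_2\rangle$ and $c=\|x_2\|^2$. Let $m_k=\langle w,x_k\rangle$, and set $u=e^{m_1}$, $v=e^{m_2}$ and $r=v/u$. Define
$$\kappa(r)=\frac{c+br}{ar+b},\qquad \rho(r)=r\kappa(r)=\frac{c+br}{a+b/r}.$$
The function $\kappa$ is nonincreasing because $b^2\le ac$. The function $\rho$ is nondecreasing, and $\kappa(R)=R$.

#### A.3.1 The Factor Two

**Step 1: the crossing times of the flow.** Assumption A.1 holds by Proposition A.6(b). The flow satisfies $u(0)=v(0)=1$ and
$$\dot u=a+b/r,\qquad\dot v=c+br,\qquad \dot v/\dot u=\rho,\qquad\dot m_2/\dot m_1=\kappa .$$
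Let $\Omega=u\dot v-v\dot u$ and $\Gamma=(1+u)\dot v-(1+v)\dot u$. Differentiation gives
$$\dot r=\frac\Omega{u^2},\qquad\ddot u=-\frac{b\Omega}{v^2},\qquad\ddot v=\frac{b\Omega}{u^2},$$
$$\dot\Omega=b\Omega\Big(\frac1u+\frac1v\Big),\qquad\dot\Gamma=b\Omega G,\qquad\text{where }G=\frac{1+u}{u^2}+\frac{1+v}{v^2}. \tag{7}$$
Since $\Gamma(0)=2\Omega(0)=2(c-a)>0$, both $\Omega$ and $\Gamma$ stay positive. So $r$ and $M=(1+v)/(1+u)$ increase strictly from $1$. Also $\kappa>1$ along the flow, and $u$ is concave. Moreover,
$$V=\frac{M^2}\rho,\qquad \log V=\int_{m_1}^{m_2}\tanh(x/2)\,dx-\log\kappa(r). \tag{8}$$

As $m_2\ge m_1\ge0$ and $\dot m_2>\dot m_1>0$, the function $V$ increases strictly. It starts below $1$. It must exceed $1$ at some time, because $q_1-q_2$ is positive for $s>0$ and tends to zero.

There are thus unique times $0<\tau_{vm}<\tau_v$ at which $VM=1$ and $V=1$, respectively. By Lemma A.3, $\eta T_{vm}\to\tau_{vm}$ and $\eta T_v\to\tau_v$. It suffices to prove that $\tau_v>2\tau_{vm}$.

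**Step 2: a lower bound on the ratio.** Define
$$Q=\frac{v-u}\Gamma=\frac1{\sqrt{\dot u\dot v}}\cdot\frac{(M-1)\sqrt\rho}{\rho-M}.$$

**Lemma A.7.** *The function $Q(s)/s$ is nonincreasing on $(0,\infty)$.*

We defer its proof to Appendix A.3.2. Put $\ell=\log R$ and $\zeta=\log(r/R)$. Then
$$\dot u\dot v=ac(1+\beta)^2\big(1+\omega\sinh^2(\zeta/2)\big),\qquad\omega=\frac{4\beta}{(1+\beta)^2}\in[0,1].$$
Let $\zeta_{vm}<\zeta_v$ be the values of $\zeta$ at the two crossing times, and let $\mu=\log M(\tau_{vm})>0$.

At $\tau_v$ we have $\rho=M^2$, so $Q\sqrt{\dot u\dot v}=1$. At $\tau_{vm}$ we have $\rho=M^3$, so $Q\sqrt{\dot u\dot v}=1/(2\cosh(\mu/2))$. Lemma A.7 now gives
$$\Big(\frac{\tau_v}{2\tau_{vm}}\Big)^2\ge\frac{\cosh^2(\mu/2)\,\big(1+\omega\sinh^2(\zeta_{vm}/2)\big)}{1+\omega\sinh^2(\zeta_v/2)}. \tag{9}$$
The right side exceeds $1$ if $\omega=0$ or $\zeta_v\le0$. Assume from now on that $\omega>0$ and $\zeta_v>0$.

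**Step 3: location of the crossings.** We can write
$$\log\kappa=\ell-\psi(\zeta),\qquad\psi(\zeta)=\log\frac{e^\zeta+\beta}{1+\beta e^\zeta},\qquad\psi'(\zeta)=\frac{1-\beta^2}{1+\beta^2+2\beta\cosh\zeta}.$$
The function $\psi$ is odd, is concave on $[0,\infty)$, and has $0\le\psi'\le1$. At $\tau_{vm}$,
$$3\mu=\log\rho=2\ell+\zeta_{vm}-\psi(\zeta_{vm})\ge2\ell-|\zeta_{vm}| .$$
By the Cauchy–Schwarz inequality,
$$\mu^2+\zeta_{vm}^2\ge\tfrac25\ell^2>\big(\tfrac35\ell\big)^2. \tag{10}$$

We claim that $\zeta_v<3\ell/5$. It suffices to show that $V>1$ at any time when $\zeta=3\ell/5$. At such a time $m_2-m_1=8\ell/5$.

Let $\psi_0=\psi(3\ell/5)\ge0$. Concavity gives $\psi\le\frac53\psi_0$ on $[3\ell/5,\ell]$. Since $\psi$ is odd, the mean of $\log\kappa$ over $\zeta\in[-\ell,3\ell/5]$ is
$$\ell+\frac5{8\ell}\int_{3\ell/5}^\ell\psi\ \le\ \ell+\psi_0 .$$
We have $dm_1/d\zeta=1/(\kappa-1)$, and $x\mapsto1/(e^x-1)$ is convex and decreasing on $(0,\infty)$. Jensen's inequality yields
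$$m_1\ge\frac{m_2-m_1}{e^{\ell+\psi_0}-1},\qquad\text{that is,}\qquad\log\frac{m_2}{m_1}\le\ell+\psi_0 .$$

The minimum of $0.3(1+e^x)-x$ is $1.3-\log(10/3)>0$. Hence $\tanh(x/2)>1-3/(5x)$ for all $x>0$. Substituting into (8) gives
$$\log V>\tfrac85\ell-\tfrac35(\ell+\psi_0)-(\ell-\psi_0)=\tfrac25\psi_0\ge0 .$$
This proves the claim. With (10), it gives $\zeta_v^2<\mu^2+\zeta_{vm}^2$.

**Step 4: conclusion.** The function $x\mapsto\log\cosh\sqrt x$ is increasing, concave, and zero at $0$. It is therefore subadditive, and
$$\cosh(\mu/2)\cosh(\zeta_{vm}/2)>\cosh(\zeta_v/2).$$
As $\omega\le1$, the numerator in (9) is at least
$$1+\omega\big(\cosh^2(\mu/2)\cosh^2(\zeta_{vm}/2)-1\big),$$
which exceeds the denominator. So $\tau_v>2\tau_{vm}$.

**Sharpness.** If $b=0$, then $u=1+as$, $v=1+cs$ and $Q=s/2$. So (9) is an equality, with $\omega=0$ and $\mu=2\ell/3$. Therefore
$$\tau_v/\tau_{vm}=R^{1/3}+R^{-1/3},$$
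which tends to $2$ as $R\downarrow1$. This proves part (i). ∎

#### A.3.2 Monotonicity of $Q(s)/s$

*Proof of Lemma A.7.* Let $\delta=v-u$ and $h=Q/s$, so that $h(0+)=1/2$. From $(1+u)\dot\delta=\Gamma+\dot u\delta$ and (7), we obtain
$$s(1+u)\dot h=1-hA,\qquad A=(1+u-s\dot u)+b\cdot\frac\Omega\Gamma\cdot s(1+u)G .$$
Here $A(0)=2$.

It suffices to show that $A$ is nondecreasing. Indeed, on a maximal interval where $hA<1$, both $h$ and $hA$ would then increase. This is impossible, because $hA$ tends to $1$ at the left endpoint. So $hA\ge1$ and $\dot h\le0$.

We check that the three nonnegative expressions in $A$ are nondecreasing.

1) The derivative of $1+u-s\dot u$ is $-s\ddot u\ge0$.

2) Since $\Gamma=\Omega+\dot\delta$, the ratio $\Omega/\Gamma$ is nondecreasing if $\dot\delta/\Omega$ is nonincreasing. Using $\Omega=u\dot\delta-\dot u\delta=v\dot\delta-\dot v\delta$, we find
$$\frac d{ds}\frac{\dot\delta}\Omega=\frac b\Omega\Big(\frac{\Omega-u\dot\delta}{u^2}+\frac{\Omega-v\dot\delta}{v^2}\Big)=-\frac{b\delta}\Omega\Big(\frac{\dot u}{u^2}+\frac{\dot v}{v^2}\Big)\le0 .$$

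3) For $s(1+u)G$, put $f=1/u$ and $g=1/v$. Then $0<g\le f\le1$, $L=f+g$ and $G=f+g+f^2+g^2$. Let $X=-s\dot f\ge0$ and $Y=-s\dot g\ge0$.

Concavity of $u$ gives $s\dot u\le u-1$, so $X\le f$. The derivative of $1/L$ along the flow is $\|\nabla\log L\|^2$. This is nonincreasing because $\log L$ is convex in $w$. So $1/L$ is concave in $s$ with initial value $1/2$, which gives $X+Y\le L-L^2/2$.

Finally, $s\dot u\,G/(1+u)=XG/(f+f^2)\ge X$. Combining these bounds,
$$\begin{aligned}
\frac1{1+u}\frac d{ds}\big[s(1+u)G\big]
&\ge G+X-X(1+2f)-Y(1+2g)\\
&=G-(1+2g)(X+Y)-X\big(2(f-g)-1\big)\\
&\ge G-(1+2g)(L-L^2/2)-f(f-g)\\
&=\tfrac12(f^2-g^2)+gL^2\ \ge0 .
\end{aligned}$$
The third line uses $2(f-g)-1\le f-g$. ∎

#### A.3.3 Explicit Learning Rates

We prove part (ii) directly for gradient descent. The two margins start at zero. Their increments are $\eta(a/u_t+b/v_t)$ and $\eta(b/u_t+c/v_t)$. Both lie in $(0,2/J]$, and the second is $\kappa(r_t)$ times the first.

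Within a window, $u$ and $v$ thus change by a factor of at most $e^2$. For $m\ge0$, the logistic function satisfies $\sigma'(m)\asymp1-\sigma(m)\asymp e^{-m}$. So every increment of $p_1$ in the window starting at $t$ is $\asymp\eta(a/u_t+b/v_t)/u_t$. Every increment of $p_2$ is $\asymp\eta(b/u_t+c/v_t)/v_t$.

The sample variance is a fixed multiple of the sum of squared pairwise differences. The standard deviation of a monotone sequence is therefore increasing and homogeneous in its increments. Hence
$$V_t\asymp\frac{r_t}{\kappa(r_t)},\qquad W_t\asymp\frac{r_t^2}{\kappa(r_t)} .$$

Let $r_*\in(1,R)$ solve $r_*^2=\kappa(r_*)$. Then $r_*^2\ge\kappa(R)=R$. Also $br_*\le c$, so $ar_*^3+br_*^2\asymp c$. This gives
$$1/r_*\asymp R^{-2/3}+\sqrt{\beta/R}. \tag{11}$$
Since $\kappa$ is nonincreasing, there is an absolute constant $K\ge1$ with these properties:

- $V_t\le1$ if $r_t\le R/K$, and $V_t>1$ if $r_t\ge KR$;
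- $W_t\le1$ if $r_t\le r_*/K$, and $W_t>1$ if $r_t\ge Kr_*$.

Choose $R_0\ge4K^2$ so that $(2K/R)\log(KR)\le1$ for all $R\ge R_0$. Let $t_1$ be the first time with $r_t\ge KR$. For $t<t_1$,
$$\kappa(r_t)\ge\kappa(KR)\ge\frac{\rho(R)}{KR}=\frac RK\ge2 .$$
So $r_t$ increases up to time $t_1$, and each increment of $m_1$ is at most $2K/R$ times that of $\log r$. Hence $1\le u_t\le e$ for $t<t_1$.

For these $t$ we also have $br_t\le Kc$. The increment of $\log r$ is thus $\asymp\eta(c+br_t)/(u_tr_t)\asymp\eta c/r_t$, and it is at most $1$. Therefore $r_{t+1}-r_t\asymp\eta c$. In particular $t_1$ is finite, and $r_t-1\asymp\eta ct$ for $1\le t\le t_1$.

Both lower thresholds $R/K$ and $r_*/K$ are at least $2$. The two properties of $K$ now give
$$T_v\asymp\frac R{\eta c},\qquad T_{vm}\asymp\frac{r_*}{\eta c}.$$
Together with (11), this proves part (ii). ∎

### A.4 Proof of Theorem 3.3

Implied constants here depend on the data and $J$, but not on $\eta$, $t$ or $T$. Fix an example and drop its index. Write $q_t=q(w_t)$ and $d_t=q_t-q_{t+1}$.

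All margins $\langle w_t,z_k\rangle$ are nonnegative and increase by $O(\eta)$ per step. Each margin increment is $\eta$ times a fixed nonnegative combination of the weights $e^{-m}$ or $1/(1+e^m)$, evaluated at the current margins. The logarithms of these weights, and $\log\sigma'$, are $1$-Lipschitz. Hence
$$0<d_t=O(\eta),\qquad d_{t+1}=(1+O(\eta))\,d_t,\qquad \sum_td_t\le1 .$$

Regard the standard deviation as a function of the $J-1$ increments in a window. It is homogeneous of degree one and invariant under reversal. Near $(1,\dots,1)$ it is smooth and increasing. Taylor expansion at that point gives weights $\omega_l=\omega_{J-2-l}\ge0$, with sum $1$, such that
$$\frac{S(t)}{c_J}=\tilde q_t-\tilde q_{t+1}+O(\eta^2d_t),\qquad\text{where }\tilde q_t=\sum_{l=0}^{J-2}\omega_lq_{t+l}.$$

Both $\bar q(t)$ and $(\tilde q_t+\tilde q_{t+1})/2$ are averages centered at $t+(J-1)/2$. The second differences of $q_t$ are $O(\eta^2)$, so these two averages differ by $O(\eta^2)$. Both sums therefore telescope:
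$$\frac1{c_J}\sum_{t=1}^TS(t)=\tilde q_1-\tilde q_{T+1}+O(\eta^2),\qquad \frac2{c_J}\sum_{t=1}^TD(t)=\tilde q_1^{\,2}-\tilde q_{T+1}^{\,2}+O(\eta^2).$$
Also $\tilde q_1=\frac12-\frac J2\eta\,\dot p(0)+O(\eta^2)$.

Let $A=\frac J2(\dot p_j(0)-\dot p_i(0))$. It is positive by hypothesis, because $\dot w(0)$ is a positive multiple of $\sum_kz_k$. Take $n=1$ for Dyn-Unc and $n=2$ for DUAL. Up to a positive factor, the summed score of $i$ minus that of $j$ equals
$$A\eta+O(\eta^2)-\big(\tilde q_{i,T+1}^{\,n}-\tilde q_{j,T+1}^{\,n}\big). \tag{12}$$

By Lemma A.5 and $\theta_i<\theta_j$, the bracket equals $(\eta T)^{-n\theta_i+o(1)}$ as $\eta T\to\infty$, uniformly in $\eta$. Fix $\epsilon\in(0,1)$, and let $\eta$ be small. Then (12) is positive whenever $\eta T\ge\eta^{-(1+\epsilon)/(n\theta_i)}$. It is negative at the first $T$ with $\eta T\ge\eta^{-(1-\epsilon)/(n\theta_i)}$. Letting $\epsilon\to0$ proves both formulas. ∎
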